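# How Kronecker Noise Shapes Muon's Update Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work links the replica scaling of local optimization methods to how well the inner optimizer whitens its updates. Under Gaussian noise with Kronecker covariance, the update covariances of idealized Shampoo, SOAP and SPlus are explicit. For Muon, the corresponding calculation assumes rotational symmetry. We ask how much Muon whitens without this symmetry, and find that the two criteria in use give very different answers. For square matrices, the Frobenius anisotropy is at most *logarithmic* in the smaller condition number of the two Kronecker factors, whatever their spectra. In the worst direction, Muon removes the anisotropy of *at most one factor*. The ratio of largest to average variance is a product of two terms for the input. For log-convex spectra, Muon replaces this product by the minimum, up to a constant between $1/4$ and $4/3$. We also characterize exact whitening and treat multi-step pseudo-gradients with momentum. For $n\times n$ layers with summable power-law spectra, the two criteria have exact orders $\log n$ and $n$.

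## 1 Introduction

Local optimization methods such as DiLoCo (Douillard et al., 2023) save communication by letting replicas take several steps between averages. Their performance degrades as replicas are added, by an amount that depends on the inner optimizer. Muon degrades less than AdamW (Thérien et al., 2025), and SOAP and SPlus degrade less still (Belilovsky et al., 2026).

Belilovsky et al. explain this ordering through the covariance of the updates. Their error bound involves its largest eigenvalue, while their measurements of whitening use a Frobenius statistic. They compute the covariances of Shampoo, SOAP and SPlus for Kronecker-structured noise. For Muon they prove isotropy when the noise is rotationally invariant on its longer side. This leaves Muon outside the comparison when both sides are anisotropic.

In this work, we ask: **how white is the polar factor of a matrix with Kronecker covariance?** The polar map is nonlinear, and its derivative blows up with the inverse of the small singular values. Nevertheless, its covariance admits simple bounds with absolute constants at every matrix size.

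Our contributions are the following.

- We prove that, for Kronecker Gaussian noise, the known symmetry condition for exact whitening is also necessary.
- We bound every eigenvalue of Muon's covariance by the reciprocal of a count of nearby factor eigenvalues. This yields the logarithmic Frobenius bound for arbitrary spectra.
- We determine the largest eigenvalue within a factor $16/3$ for log-convex spectra, which include all power laws. The lower bound holds for arbitrary spectra.
- We show that the resulting power-law orders are sharp, and that they persist under momentum, local steps and replica averaging.

## 2 Related Work

**Spectral optimizers and whitening.** Muon (Jordan et al., 2024) orthogonalizes the current momentum. Shampoo (Gupta et al., 2018), SOAP (Vyas et al., 2025) and SPlus (Frans et al., 2025) use accumulated Gram factors. Eschenhagen et al. (2026) and Parshakova et al. (2026) relate spectral updates to such statistical adaptation. We take the noise model and both whitening criteria from Belilovsky et al. (2026).

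**Muon under gradient noise.** Paquette et al. (2026) derive drift and volatility kernels for matrix least squares. Their kernels allow anisotropy on both sides and are defined through a fixed-point system in a proportional limit. Their dynamical theorem uses a positive ridge, and their explicit power-law analysis sets one covariance to the identity. Chen et al. (2026) study the mean update under isotropic noise and under sampling noise. Xie (2026) splits the update into a linear response and a residual for general Gaussian noise, and computes explicit covariance ratios under momentum for isotropic noise. We use the same Hermite expansion in Section 4.4. Our bounds concern the unregularized map with two arbitrary factors in finite dimension.

**Polar factors.** For one column, our covariance is the spatial sign covariance matrix, whose eigenvalues are closer together than those of the input (Dürre et al., 2016). With identity column covariance, the polar factor has the matrix angular central Gaussian law (Chikuse, 1990). Li (1997) showed that polar factors are stable under *multiplicative* perturbations, regardless of conditioning. Our upper bound combines an infinitesimal form of this fact with Wirtinger's inequality along plane rotations.

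## 3 Background: Kronecker Noise and Two Measures of Whitening

Let $Z\in\mathbb R^{m\times n}$ have independent standard Gaussian entries, and let $L,K\succ0$. The proposal, the ideal Muon update and its covariance are
$$M=L^{1/2}ZK^{1/2},\qquad U=\operatorname{polar}(M),\qquad C=\operatorname{Cov}(\operatorname{vec}U).$$
The input covariance is $K\otimes L$. By orthogonal equivariance we take $L=\operatorname{diag}(\lambda_i)$ and $K=\operatorname{diag}(\mu_j)$, both in nonincreasing order.

Flipping the sign of a row or a column preserves the law of $U$. Hence $\mathbb EU=0$, and $C$ is diagonal with entries
$$c_{ij}=\mathbb EU_{ij}^2,\qquad \sum_i c_{ij}\le1,\quad \sum_j c_{ij}\le 1,\quad \sum_{ij}c_{ij}=\min(m,n).\tag{1}$$

For a $d\times d$ covariance $\Sigma$, define the effective rank, the **peak ratio** and the **Frobenius ratio** by
$$r(\Sigma)=\frac{\operatorname{tr}\Sigma}{\lambda_{\max}(\Sigma)},\qquad \operatorname{pk}(\Sigma)=\frac d{r(\Sigma)},\qquad F(\Sigma)=\frac{d\operatorname{tr}(\Sigma^2)}{(\operatorname{tr}\Sigma)^2}.$$
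At fixed total variance, the peak ratio gives the stochastic term in the directional error bound of Belilovsky et al. Their measured anisotropy is $a=\sqrt{F-1}$. Both ratios equal one exactly at isotropy, and both are multiplicative over Kronecker products.

## 4 Impact of Orthogonalization on the Update Covariance

Section 4.1 settles exact whitening. Section 4.2 bounds the individual variances and deduces the Frobenius bound. Section 4.3 treats the worst direction, and Section 4.4 passes to complete pseudo-gradients.

### 4.1 Exact Whitening

**Proposition 1 (Symmetry is necessary).** *If $m=n$, then $C$ is a scalar matrix if and only if $L$ or $K$ is scalar. If $m>n$, then $C$ is scalar if and only if $L$ is scalar. The case $m<n$ follows by transposition.*

Sufficiency is due to Belilovsky et al. (2026, Appendix A.1). Necessity is proved in Appendix A.2.

### 4.2 Individual Variances and Frobenius Anisotropy

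Define
$$N_i(L)=\sum_{l=1}^m\min\Big(\frac{\lambda_l}{\lambda_i},\frac{\lambda_i}{\lambda_l}\Big).$$
This is a soft count of the eigenvalues comparable to $\lambda_i$. In particular, $N_1(L)=r(L)$.

**Proposition 2 (Variance bound for arbitrary spectra).** *For all $m,n,L,K$ and all $i,j$,*
$$c_{ij}\le\frac4{3\max\{N_i(L),N_j(K)\}+1}.\tag{2}$$
*When $m=n$, the dependence on $L$ is optimal up to a constant: for every $L$ and $i$,*
$$\sup_K\max_j c_{ij}\ge\frac1{8N_i(L)+2}.\tag{3}$$

The proof is in Appendix A.3. The bound by $N_i(L)$ needs no Gaussianity. It holds for $M=L^{1/2}Y$ whenever $Y$ has full rank and a left-orthogonally invariant law.

**Proposition 3 (Frobenius anisotropy is logarithmic).** *For all $L,K$,*
$$F(C)\le\frac43\cdot\frac{\max(m,n)}{\min(m,n)}\Big(1+\frac12\log\min\{\operatorname{cond}L,\operatorname{cond}K\}\Big).\tag{4}$$

*Proof.* By (1) and (2),
$$\operatorname{tr}(C^2)\le\frac43\sum_i v_i,\qquad v_i=\frac1{N_i(L)}.\tag{5}$$
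The sum is the *spread* of the points $t_i=\log\lambda_i$. We bound it by the *magnitude* of an interval containing them, following Willerton (2014, 2015).

Let $\nu$ be half of Lebesgue measure on $[t_m,t_1]$, plus an atom of mass $1/2$ at each endpoint. Its mass is $|\nu|=1+\frac12\log\operatorname{cond}L$, and $\int e^{-|t-s|}d\nu(s)=1$ for every $t$ in the interval. Cauchy–Schwarz for the positive definite kernel $e^{-|t-s|}$, followed by $2v_iv_l\le v_i^2+v_l^2$, gives
$$\Big(\sum_iv_i\Big)^2\le|\nu|\sum_{i,l}v_iv_le^{-|t_i-t_l|}\le|\nu|\sum_iv_i^2N_i(L)=|\nu|\sum_iv_i.$$
Thus $\operatorname{tr}(C^2)\le\frac43|\nu|$. The same argument applies to $K$, and $\operatorname{tr}C=\min(m,n)$. ∎

### 4.3 Variance in the Worst Direction

Call $L$ *log-convex* if $\lambda_{l+1}/\lambda_l$ is nondecreasing in $l$. Power laws and geometric spectra have this property. Put $r_*=\max\{r(L),r(K)\}$.

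**Proposition 4 (The product becomes a minimum).** *For all $L,K$,*
$$\lambda_{\max}(C)\ge c_{11}\ge\frac1{\big(\sqrt{r(L)}+\sqrt{r(K)}\big)^2}\ge\frac1{4r_*}.\tag{6}$$
*If a factor attaining $r_*$ is log-convex, then also $\lambda_{\max}(C)\le 4/(3r_*)$. For $m=n$, these bounds read*
$$\frac14\min\{\operatorname{pk}(L),\operatorname{pk}(K)\}\le\operatorname{pk}(C)\le\frac43\min\{\operatorname{pk}(L),\operatorname{pk}(K)\}.\tag{7}$$

The proof is in Appendix A.4. **Up to constants, Muon has the peak ratio of a linear preconditioner that whitens the more anisotropic side exactly and leaves the other side unchanged.**

**Muon vs. Shampoo.** Ideal Shampoo has covariance proportional to $K^{1/2}\otimes L^{1/2}$, whereas ideal SOAP and SPlus have identity covariance (Belilovsky et al., 2026, Section 4.3). By Cauchy–Schwarz, $\operatorname{pk}(L^{1/2})\ge\sqrt{\operatorname{pk}(L)}$. In terms of the two factor peak ratios, SGD therefore retains the product, Shampoo retains at least the geometric mean, and Muon retains the minimum in the sense of (7).

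**Muon can create anisotropy.** The upper bound in (7) needs some condition on the spectrum. Take $L=K=\operatorname{diag}(1,\dots,1,\epsilon)$ and let $\epsilon\to0$. The input peak ratio tends to $(n/(n-1))^2$. The proposal tends to $\operatorname{diag}(Z',0)$ with $Z'$ invertible, so every limit point of $U$ has the form $\operatorname{diag}(\operatorname{polar}Z',\pm1)$. Hence $c_{nn}\to1$ and $\operatorname{pk}(C)\to n$, the largest possible value.

### 4.4 Momentum, Local Steps and Replica Averaging

Suppose each of $R$ independent replicas receives i.i.d. centered Gaussian gradients $G_t$ with covariance proportional to $K\otimes L$. This models a noise-dominated round during which the gradient law does not change. Each replica starts from a stationary momentum $M_0$ and returns
$$\Delta=\sum_{t=1}^H\operatorname{vec}\operatorname{polar}(M_t),\qquad M_t=\beta M_{t-1}+(1-\beta)G_t,\quad 0\le\beta<1.$$
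As in Belilovsky et al., let $C_{\rm agg}$ be the covariance of the replica average, conditional on the incoming momenta. Define
$$\omega=H\frac{1+\beta}{1-\beta},\qquad \bar C=\frac R\omega\,\mathbb E[C_{\rm agg}]=\frac1\omega\,\mathbb E\operatorname{Cov}(\Delta\mid M_0).$$
By the law of large numbers, $RC_{\rm agg}/\omega\to\bar C$ almost surely as $R\to\infty$. For $\beta=0$ we have $\bar C=C$.

**Proposition 5 (Complete pseudo-gradients).** *Let $\theta=(1-\beta^H)^2/3$. For all $L,K,H,\beta$,*
$$\bar C\preceq C,\qquad \lambda_{\max}(\bar C)\ge\frac{\theta}{3600\,r_*}.$$

The proof is in Appendix A.5. If $H\ge1/(1-\beta)$, then $\theta>1/8$. Under the log-convexity assumption of Proposition 4, we then have
$$\lambda_{\max}(\mathbb EC_{\rm agg})\asymp\frac{H}{(1-\beta)\,R\,\max\{r(L),r(K)\}}$$
with absolute constants. By Jensen's inequality, the lower bound also holds for $\mathbb E\lambda_{\max}(C_{\rm agg})$ at every $R$.

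## 5 Evaluation on Power-Law Spectra

**Proposition 6 (Sharp orders).** *Let $m=n\ge2$, $\lambda_i=i^{-\alpha}$ and $\mu_j=j^{-\gamma}$, with $0\le\alpha\le\gamma$. Let $H\ge1/(1-\beta)$, which includes the one-step case $\bar C=C$. With constants depending only on $\alpha$ and $\gamma$,*
$$\operatorname{pk}(\bar C)\asymp\begin{cases}n^\alpha,&\alpha<1,\\ n/\log n,&\alpha=1,\\ n,&\alpha>1,\end{cases}\qquad\quad F(\bar C)\asymp\begin{cases}1,&\alpha<1,\\ \log n,&\alpha>1.\end{cases}$$

The proof is in Appendix A.6. The last case shows that the logarithm in (4) is necessary. We do not determine the order of $F$ at $\alpha=1$.

**Table 1.** Orders of the one-step ratios when $\alpha=\gamma$. The rows other than Muon follow from the explicit covariances recalled in Section 4.3.

| Ideal optimizer | pk, $\frac12<\alpha<1$ | $F$, $\frac12<\alpha<1$ | pk, $1<\alpha<2$ | $F$, $1<\alpha<2$ |
|---|---|---|---|---|
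| SGD | $n^{2\alpha}$ | $n^{4\alpha-2}$ | $n^2$ | $n^2$ |
| Shampoo | $n^\alpha$ | $1$ | $n^\alpha$ | $n^{2\alpha-2}$ |
| **Muon** | $n^\alpha$ | $1$ | $n$ | $\log n$ |
| SOAP, SPlus | $1$ | $1$ | $1$ | $1$ |

**Discussion of practical implications.** A Frobenius measurement can rate Muon as nearly white while its worst direction is polynomially noisier than average. By Proposition 4, the noisiest input direction is within a constant of the worst. If the Hessian is proportional to the noise covariance, this is also the direction of greatest curvature.

Belilovsky et al. report a compatible pattern at 64 replicas. Muon's one-step anisotropy is close to SOAP's ($3.8$ against $2.3$), yet its fitted high-noise direction has much larger relative curvature ($47$–$100$ against $4.2$–$5.2$). Their separate estimate of leading directional variance, with directions fitted from 16 repetitions, does not show Muon as worse than SOAP. In our model the worst direction carries at most a fraction $1/n$ of the total variance, so a small sample may miss it. We have run no experiments to test this explanation.

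## 6 Conclusion

Under Kronecker Gaussian noise, Muon whitens square layers up to a logarithm in the Frobenius sense. In the worst direction it can remove the anisotropy of only one factor, and local steps and averaging do not repair this. Our results concern the exact polar map and centered noise. They do not cover finite Newton–Schulz iterations, substantial gradient signal, or feedback from parameter drift.

## A Supporting Theoretical Results

### A.1 Derivatives of the polar map

Let $M$ have full rank $p=\min(m,n)$. Take a full SVD with orthogonal factors $P,Q$ and singular values $\sigma_1\ge\dots\ge\sigma_p$, and set $\sigma_k=0$ for $k>p$. For a perturbation $X$, extend $\hat X=P^\top XQ$ by zeros to a square matrix. The derivative $\dot U$ in the direction $X$ satisfies the standard formula
$$(P^\top\dot UQ)_{kl}=\frac{\hat X_{kl}-\hat X_{lk}}{\sigma_k+\sigma_l},\qquad k\le m,\ l\le n.\tag{A.1}$$
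For $m\ge n$, the top block follows by differentiating $U^\top U=I$ and $U^\top M=M^\top U$. The bottom block follows from $U=M(M^\top M)^{-1/2}$. Transposition covers $m<n$.

**Multiplicative perturbations.** If $X=\Omega M$ with $\Omega$ skew, equivariance gives $\dot U=\Omega U$. If $X=SM$ with $S$ symmetric, (A.1) gives
$$\dot U=\mathcal T(S)U,\qquad (P^\top\mathcal T(S)P)_{kl}=\frac{\sigma_l-\sigma_k}{\sigma_k+\sigma_l}(P^\top SP)_{kl},\tag{A.2}$$
with $0/0=0$. Thus $\mathcal T$ is linear, $\mathcal T(S)$ is skew, and $\|\mathcal T(S)\|_F\le\|S\|_F$.

**Perturbation of one entry.** Let $x=P^\top e_i$ and $y=Q^\top e_j$, padded with zeros to a common length. These are unit vectors with $\langle x,y\rangle=U_{ij}$. By (A.1),
$$J_{ij}:=\frac{\partial U_{ij}}{\partial M_{ij}}=\sum_{k<l}\frac{(x_ky_l-x_ly_k)^2}{\sigma_k+\sigma_l}.\tag{A.3}$$
Terms with $k,l>p$ have zero numerator and are omitted.

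In the Gaussian model, put $h_{ij}=\mathbb E[Z_{ij}U_{ij}]$. Then
$$\sqrt{c_{ij}}\ge h_{ij}\ge\sqrt{\lambda_i\mu_j}\;\mathbb EJ_{ij}\ge0.\tag{A.4}$$
The first inequality is Cauchy–Schwarz. For the second, fix all other entries. Almost surely, $M$ has full rank for all but at most one value of $M_{ij}$. As a function of this entry, $U_{ij}$ is the derivative of the convex function $\|M\|_*$. It is therefore nondecreasing, as well as bounded and smooth away from that value. Gaussian integration by parts gives the claim, since a possible jump contributes nonnegatively.

### A.2 Proof of Proposition 1

**The case $m>n$.** The row sum $\sum_jU_{ij}^2$ is the leverage $\ell_i$ of row $i$ of $L^{1/2}Z$. If $z_l$ denotes row $l$ of $Z$, then
$$\frac{\ell_i}{1-\ell_i}=\lambda_i\,z_i^\top\Big(\sum_{l\ne i}\lambda_lz_lz_l^\top\Big)^{-1}z_i.$$
Suppose $\lambda_1>\lambda_m$. Exchanging these two weights strictly decreases $\ell_1$ and produces a variable with the law of $\ell_m$. Hence $\sum_jc_{1j}>\sum_jc_{mj}$, and $C$ is not scalar.

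**The case $m=n$.** Suppose neither factor is scalar. We prove
$$\sum_{ij}\frac{\lambda_i}{\mu_j}c_{ij}=\mathbb E\operatorname{tr}(U^\top LUK^{-1})<\frac1n\operatorname{tr}L\,\operatorname{tr}K^{-1},\tag{A.5}$$
which excludes $c_{ij}\equiv1/n$.

Write the SVD $ZK^{1/2}=ODV^\top$, with uniformly random signs on the pairs of singular vectors, and let $D^2=\operatorname{diag}(s_1>\dots>s_n)$. Condition on $D$ throughout. Then $O$ is Haar distributed and independent of $V$. The matrix $V$ has Haar density proportional to $\exp(-\frac12\sum_js_jq_j)$, where $q_j=(V^\top K^{-1}V)_{jj}$.

Take the polar decomposition $L^{1/2}OD=\tilde UW$, so that $U=\tilde UV^\top$. Then
$$\tilde U^\top L\tilde U=WD^{-2}W,\qquad O^\top LO=D^{-1}W^2D^{-1}.$$
For $1\le k<n$, the symmetry of $W$ gives
$$\sum_{j\le k}\big[(\tilde U^\top L\tilde U)_{jj}-(O^\top LO)_{jj}\big]=\sum_{j\le k<l}W_{jl}^2\Big(\frac1{s_l}-\frac1{s_j}\Big)\ge0.$$
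Equality forces $W$, and hence $O^\top LO$, to be block diagonal. If this held almost surely, every $k$-dimensional subspace would be invariant under $L$, and $L$ would be scalar. Consequently the numbers
$$\psi_j=\mathbb E(\tilde U^\top L\tilde U)_{jj}-\tfrac1n\operatorname{tr}L$$
have partial sums $\Psi_k>0$ for $k<n$, while $\Psi_n=0$. Flipping column signs of $O$ shows that $\mathbb E[\tilde U^\top L\tilde U]$ is diagonal.

Next let $\delta_k=q_{k+1}-q_k$. Swapping columns $k$ and $k+1$ of $V$ negates $\delta_k$ and multiplies the density by $e^{-(s_k-s_{k+1})\delta_k/2}$. Therefore
$$2\,\mathbb E\delta_k=\mathbb E\big[\delta_k\big(1-e^{-(s_k-s_{k+1})\delta_k/2}\big)\big]>0,$$
where strictness holds because $K$ is not scalar. Independence and summation by parts now give
$$\mathbb E\operatorname{tr}(U^\top LUK^{-1})-\tfrac1n\operatorname{tr}L\operatorname{tr}K^{-1}=\sum_j\psi_j\,\mathbb Eq_j=-\sum_{k<n}\Psi_k\,\mathbb E\delta_k<0.$$
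Averaging over $D$ proves (A.5). ∎

### A.3 Proof of Proposition 2

**Upper bound.** Write $M=L^{1/2}Y$, where the law of $Y$ is left-orthogonally invariant. Fix $i,j$. For $l\ne i$, set
$$\Omega_l=e_ie_l^\top-e_le_i^\top,\qquad S_l=e_ie_l^\top+e_le_i^\top,\qquad w_l=\min(\lambda_l/\lambda_i,\lambda_i/\lambda_l),$$
and consider the smooth periodic function
$$f_l(\phi)=\operatorname{polar}\big(L^{1/2}e^{\phi\Omega_l}Y\big)_{ij}.$$
The matrix $e^{\pi\Omega_l}$ flips rows $i$ and $l$ and commutes with $L^{1/2}$. Hence $f_l(\phi+\pi)=-f_l(\phi)$, so $f_l$ has mean zero on the circle. Wirtinger's inequality gives $\int_0^{2\pi}f_l^2\le\int_0^{2\pi}(f_l')^2$. Taking expectations and using the invariance of $Y$,
$$c_{ij}\le\mathbb E\,f_l'(0)^2.\tag{A.6}$$

We now bound a weighted sum of these derivatives deterministically. The perturbation of $M$ at $\phi=0$ is $L^{1/2}\Omega_lL^{-1/2}M$, and
$$\sqrt{w_l}\,L^{1/2}\Omega_lL^{-1/2}=\frac{1+w_l}2\,\Omega_l\pm\frac{1-w_l}2\,S_l.$$
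Put $\eta_l=(\mathcal T(S_l)U)_{ij}$. By (A.2) and Cauchy–Schwarz,
$$w_lf_l'(0)^2=\Big(\frac{1+w_l}2U_{lj}\pm\frac{1-w_l}2\eta_l\Big)^2\le(1-w_l+w_l^2)\Big(U_{lj}^2+\frac{\eta_l^2}3\Big)\le U_{lj}^2+\frac{\eta_l^2}3.$$

Let $u=Ue_j$ and $\Gamma=\frac12(e_iu^\top-ue_i^\top)$. Since $\mathcal T(S)$ is skew, $(\mathcal T(S)U)_{ij}=\langle\mathcal T(S),\Gamma\rangle$. This linear functional of $S$ has norm at most $\|\Gamma\|_F$. The matrices $S_l/\sqrt2$ are orthonormal, so
$$\sum_{l\ne i}\eta_l^2\le2\|\Gamma\|_F^2=\sum_{l\ne i}U_{lj}^2\le1-U_{ij}^2.$$
It follows that $\sum_{l\neq i}w_lf_l'(0)^2\le\frac43(1-U_{ij}^2)$. Summing (A.6) with weights $w_l$ gives
$$(N_i(L)-1)\,c_{ij}\le\tfrac43(1-c_{ij}).$$
Rearranging, and repeating the argument for $M^\top$, proves (2).

**Optimality.** Take $K^{1/2}=\operatorname{diag}(\epsilon,\dots,\epsilon^n)$ and write $B=L^{1/2}Z$. Since $U^\top BK^{1/2}$ is symmetric positive definite, $U^\top B$ has positive diagonal and
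$$(U^\top B)_{kj}=\epsilon^{k-j}(U^\top B)_{jk}\qquad(k>j).$$
As $\epsilon\to0$, the matrix $U$ therefore converges to the Gram–Schmidt factor of $B$.

Let $\ell(k)$ be the expected squared norm of the projection of $e_i$ onto the span of the first $k$ columns of $B$. Set $\ell(k)=0$ for $k\le0$ and $\ell(k)=1$ for $k\ge n$. Bounded convergence gives $c_{ik}\to\ell(k)-\ell(k-1)$. We claim that, for every integer $d\ge3$,
$$1-\ell(i-1+d)\le\frac1{d-2}\sum_{l>i}\frac{\lambda_l}{\lambda_i},\qquad \ell(i-d)\le\frac1{d-2}\sum_{l<i}\frac{\lambda_i}{\lambda_l}.\tag{A.7}$$

For the first bound we may assume $k=i-1+d\le n$. Let $z_l\in\mathbb R^k$ be the rows of the first $k$ columns of $Z$. Let $v$ be the component of $z_i$ orthogonal to $z_1,\dots,z_{i-1}$, so that $\|v\|^2\sim\chi^2_d$. The vector with entries
$$\sqrt{\lambda_l/\lambda_i}\;\langle z_l,v\rangle/\|v\|^2$$
lies in the span and agrees with $e_i$ in its first $i$ coordinates. Since $\mathbb E\|v\|^{-2}=1/(d-2)$, its expected squared distance from $e_i$ equals the first right-hand side.

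For the second bound, the span has the form $L^{1/2}\mathcal V$ with $\mathcal V$ a uniformly random subspace. Its orthogonal complement is $L^{-1/2}\mathcal V^\perp$. Apply the first bound to $L^{-1}$ with the coordinates reversed.

Finally choose $d=\lfloor2N_i(L)\rfloor+1$. The right-hand sides of (A.7) sum to $(N_i(L)-1)/(d-2)\le1/2$. Thus $\ell$ increases by at least $1/2$ over $2d-1\le4N_i(L)+1$ steps, which proves (3). ∎

### A.4 Proof of Proposition 4

**Upper bound.** If $L$ is log-convex, then
$$\min(\lambda_l/\lambda_i,\lambda_i/\lambda_l)\ge\lambda_{1+|i-l|}/\lambda_1.$$
When sorted, the $m$ distances $|i-l|$ are termwise at most $0,1,\dots,m-1$. Hence $N_i(L)\ge r(L)$ for every $i$, and (2) applies. The same argument applies to $K$.

**Lower bound.** Rescale so that $\lambda_1=\mu_1=1$, and put $\zeta=\sqrt{r(L)}+\sqrt{r(K)}\ge2$. Use (A.3) with $i=j=1$, and write $b_{kl}=(x_ky_l-x_ly_k)^2$. Direct expansion gives
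$$\sum_{k<l}b_{kl}=1-U_{11}^2,\qquad \sum_{k<l}(\sigma_k+\sigma_l)b_{kl}=\sum_k\sigma_kx_k^2+\sum_k\sigma_ky_k^2-2M_{11}U_{11}.$$
We have $\sum_k\sigma_kx_k^2\le\|M^\top e_1\|$ and $\sum_k\sigma_ky_k^2\le\|Me_1\|$. The expectations of these norms are at most $\sqrt{r(K)}$ and $\sqrt{r(L)}$. Apply Cauchy–Schwarz jointly over the sum and the expectation, and then use (A.4):
$$(1-c_{11})^2\le\mathbb EJ_{11}\cdot\mathbb E\sum_{k<l}(\sigma_k+\sigma_l)b_{kl}\le h_{11}(\zeta-2h_{11}).\tag{A.8}$$

Suppose $c_{11}<\zeta^{-2}$. Then $h_{11}\le\sqrt{c_{11}}<1/\zeta\le\zeta/4$, and $h\mapsto h(\zeta-2h)$ is increasing on $[0,\zeta/4]$. So (A.8) gives
$$(1-c_{11})^2\le\zeta\sqrt{c_{11}}-2c_{11}<1-2c_{11},$$
which is impossible. This proves (6).

For $m=n$, we have $\operatorname{pk}(C)=n\lambda_{\max}(C)$ and $n/r_*=\min\{\operatorname{pk}(L),\operatorname{pk}(K)\}$, which gives (7). ∎

### A.5 Proof of Proposition 5

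**Comparison with one step.** Flipping a row or column sign at all times simultaneously shows that $\bar C$ is diagonal. Call its entries $\bar c_{ij}$. We show that
$$\theta\,h_{ij}^2\le\bar c_{ij}\le c_{ij}.\tag{A.9}$$

Expand $U_{ij}$ in Hermite polynomials of $Z$, and let $c^{(k)}$ be the squared norm of its degree-$k$ part. Then $\sum_{k\ge1}c^{(k)}=c_{ij}$ and $c^{(1)}\ge h_{ij}^2$. The standardized momenta form a stationary Gaussian autoregression with coefficient $\beta$. By Mehler's formula, conditioning on the state $t$ steps earlier multiplies the degree-$k$ part by $\beta^{kt}$. The law of total covariance therefore gives
$$\omega\,\bar c_{ij}=\sum_{k\ge1}\omega_kc^{(k)},\qquad \omega_k=\sum_{s,t=1}^H\big(\beta^{k|s-t|}-\beta^{k(s+t)}\big)\in[0,\omega].$$

The weight $\omega_1$ is the variance of the sum of $H$ steps of a scalar unit-variance autoregression, given its initial value. Summing over innovations,
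$$\omega_1=\frac{1+\beta}{1-\beta}\sum_{t=1}^H(1-\beta^t)^2\ge\theta\omega,$$
because $1-\beta^t\ge(t/H)(1-\beta^H)$. This proves (A.9).

**The leading entry.** It remains to show that $h_{11}\ge1/(60\sqrt{r_*})$. If $r_*\ge2$, then (2) gives $c_{11}\le4/7$, and (A.8) gives $h_{11}\ge9/(98\sqrt{r_*})$.

If $r_*<2$, normalize $\lambda_1=\mu_1=1$. Let $g(\xi)$ be the nuclear norm of $M$ as a function of $\xi=M_{11}$. Let $X$ be the sum of the norms of the first row and the first column, each with this entry removed. Then $X$ is independent of $\xi$, and $\mathbb EX\le2$.

Write $M'$ for the remaining block. Discarding off-diagonal blocks cannot increase the nuclear norm, so $g(\xi)\ge|\xi|+\|M'\|_*$. The triangle inequality gives $g(0)\le X+\|M'\|_*$. Convexity gives both $g(\xi)+g(-\xi)\ge2g(0)$ and $\xi g'(\xi)\ge g(\xi)-g(0)$. Combining these facts with Jensen's inequality,
$$h_{11}\ge\mathbb E\Big[\frac{g(\xi)+g(-\xi)}2-g(0)\Big]\ge\mathbb E(|\xi|-X)_+\ge\mathbb E(|\xi|-2)_+=0.0169\ldots>\frac1{60}.\qquad∎$$

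### A.6 Proof of Proposition 6

We may assume $n\ge12$, since both ratios always lie in $[1,n^2]$.

**A lower bound on each scale.** For an integer $1\le q\le n/12$, let
$$I_q=\{6q+1,\dots,12q\},\qquad T_q=\sum_{i>q}\lambda_i\sum_{j>q}\mu_j,\qquad \rho_q=\frac{q^2\lambda_{12q}\mu_{12q}}{T_q}.$$
Keep only the terms with $k,l>3q$ in (A.3). Let $x^{(i)}$ and $y^{(j)}$ be $P^\top e_i$ and $Q^\top e_j$ with their first $3q$ coordinates deleted. Lagrange's identity gives
$$J_{ij}\ge\frac{\|x^{(i)}\|^2\|y^{(j)}\|^2-\langle x^{(i)},y^{(j)}\rangle^2}{2\sigma_{3q+1}}.$$
Orthogonality of $P$ implies $\sum_{i\in I_q}\|x^{(i)}\|^2\ge6q-3q$, and the same holds for the $y^{(j)}$. Also $\sum_j\langle x^{(i)},y^{(j)}\rangle^2\le1$ for each $i$. Hence
$$\sum_{i,j\in I_q}J_{ij}\ge\frac{9q^2-6q}{2\sigma_{3q+1}}\ge\frac{3q^2}{2\sigma_{3q+1}}.$$

Setting the first $q$ rows and columns of $M$ to zero is a perturbation of rank at most $2q$. Thus $\sigma_{3q+1}$ is at most the $(q+1)$-st singular value of the remaining block, and $\mathbb E\sigma_{3q+1}^2\le T_q/q$. Jensen's inequality and (A.4) show that the average of $h_{ij}$ over $I_q\times I_q$ is at least $\frac1{24}\sqrt{\rho_q/q}$. By (A.9), $\theta>1/8$ and the power-mean inequality,
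$$\sum_{i,j\in I_q}\bar c_{ij}\gtrsim q\rho_q,\qquad \sum_{i,j\in I_q}\bar c_{ij}^{\,2}\gtrsim\rho_q^2.\tag{A.10}$$

**Trace and peak ratio.** For $q=\lfloor n/12\rfloor$, the bound $T_q\le n^2\lambda_q\mu_q$ gives $\rho_q\gtrsim1$. With $\bar C\preceq C$, this shows $\operatorname{tr}\bar C\asymp n$. Propositions 4 and 5 give
$$\lambda_{\max}(\bar C)\asymp\frac1{r_*},\qquad r_*=\sum_{i\le n}i^{-\alpha}.$$
The three orders of the peak ratio follow. We also obtain $F(\bar C)\asymp\operatorname{tr}(\bar C^2)$.

**Frobenius ratio.** If $\alpha<1$, the terms $l\ge n/2$ alone give $N_i(L)\gtrsim n^{1-\alpha}i^\alpha$. Then (5) yields $F(\bar C)\lesssim1$, and $F\ge1$ always holds.

If $\alpha>1$, then $T_q\lesssim q^{2-\alpha-\gamma}$, so $\rho_q\gtrsim1$ for every $q\le n/12$. The sets $I_q$ are disjoint as $q$ runs over the powers of two. Summing (A.10) gives $\operatorname{tr}(\bar C^2)\gtrsim\log n$. Proposition 3 and (A.9) give the matching upper bound. ∎
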